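\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\xs}{x^{\star}_{\mathcal{H}}}
\newcommand{\rms}[1]{{|\!|\!|#1|\!|\!|}}

\begin{document}
\title{A Short Convergence Proof for Resilient Two-Time-Scale Local Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit federated optimization with one server and $N$ agents, $f$ of which are Byzantine. Dutta and Doan showed that, under $2f$-redundancy, a two-time-scale form of local stochastic gradient descent finds an exact minimizer of the honest objective at rate $\mathcal{O}(1/k)$, provided this objective is strongly convex or satisfies the Polyak--\L ojasiewicz condition. We give one short, self-contained proof for both cases. It compares the gradient estimation errors with a linear recursion driven only by the sampling noise, and controls the remaining errors through a single quantity, the root-mean-square distance that the honest agents travel in a round. For the same algorithm and Lyapunov functions, it allows larger step sizes and yields smaller constants.
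\end{abstract}

\section{Introduction}
We consider $N$ agents that exchange messages with a server, where agent $i$ holds a cost $q^i:\R^d\to\R$. An unknown group of $f$ agents is Byzantine: its members know the entire history of the computation and may report anything. The other agents are honest and form a set $\cH$. As in the analyses of \cite{DD,GDV}, we take $|\cH|=N-f$, and we denote this number by $n$.

\textbf{Exact fault-tolerance problem}: Whatever the Byzantine agents report, the honest agents should find a point
\[
\xs\in\arg\min_{x\in\R^d}q_{\cH}(x),\qquad q_{\cH}(x)=\frac1n\sum_{i\in\cH}q^i(x).
\]
We assume that a minimizer exists, and work under the following condition of Gupta and Vaidya \cite{GV}.

\begin{definition}[$2f$-\textbf{redundancy}]\label{def:red}
The honest costs are $2f$-redundant if $\sum_{i\in\mathcal S}q^i$ has the same minimizers as $q_{\cH}$ whenever $\mathcal S\subset\cH$ and $|\mathcal S|\ge N-2f$.
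\end{definition}

Dutta and Doan \cite{DD} solve this problem from stochastic gradients by adding a fast gradient estimator to local stochastic gradient descent (SGD). Their main results, \cite[Theorems 1 and 2]{DD}, give a one-round Lyapunov inequality and an $\mathcal O(1/k)$ rate, under strong convexity and under the Polyak--\L ojasiewicz (P\L) condition. Their proof uses eight lemmas, including nested recursions for the squared local errors, and a separate Lyapunov computation for each case.

\noindent\textbf{Main contribution.} We derive both theorems from two short lemmas, and invoke no earlier convergence result. Three things shorten the argument. First, we measure errors in a root-mean-square norm, so the local steps reduce to one linear inequality in one unknown. Second, all remainder terms are bounded through that unknown, so a single use of Young's inequality absorbs them. Third, strong convexity and the P\L\ condition enter only through three pointwise inequalities, so the stochastic analysis is done once. The noise term in the resulting one-round inequality does not involve $L$, $\mu$ or $f$, and the required ratio of step sizes does not depend on the number of local steps.

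\subsection{Related work}
The algorithm, the two Lyapunov functions and the final telescoping step are those of \cite{DD}, whose proof is the only one we know for these theorems. The comparative elimination (CE) filter comes from \cite{GV,GDV}, as does the idea of comparing each retained Byzantine message with a discarded honest one. The filter was studied under the P\L\ condition in \cite{DDR}.

Averaging past gradients to improve resilience was tested with a norm-based filter in \cite{GLV} and analyzed for other aggregation rules in \cite{KHJ,FGGPS}. Ruan, Wang and Liu \cite{RWL} recently treated heterogeneous P\L\ objectives. These works take one gradient step per round. Moreover, the rules in \cite{KHJ,FGGPS,RWL} must return the honest message when all honest messages agree, which the CE filter need not do.

We also borrow the device of splitting the error of a gradient average into a noise part and a drift part, and then applying the triangle inequality. It appears in Cutkosky and Mehta \cite{CM}. Similar averaged-noise sequences are used for stochastic approximation by Bravo and Cominetti \cite{BC} and, with two time scales, by Chandak \cite{Ch}.

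\section{Resilient Two-Time-Scale Local SGD}
We recall the method of \cite{DD}. It starts from $\bar x_0$ and gradient estimates $y^i_{0,0}$, and uses $\T\ge1$ local steps. In round $k=0,1,\dots$, each honest agent sets $x^i_{k,0}=\bar x_k$ and computes, for $t=0,\dots,\T-1$,
\begin{align}
x^i_{k,t+1}&=x^i_{k,t}-\beta_k y^i_{k,t},\label{eq:x}\\
y^i_{k,t+1}&=(1-\alpha_k)y^i_{k,t}+\alpha_k\nabla q^i(x^i_{k,t};\Delta^i_{k,t}),\label{eq:y}
\end{align}
where $\nabla q^i(\cdot\,;\Delta^i_{k,t})$ is a sampled gradient. It reports $x^i_{k,\T}$ and keeps $y^i_{k+1,0}=y^i_{k,\T}$. A Byzantine agent reports an arbitrary vector $x^i_{k,\T}$. The CE filter retains the set $\cF_k$ of the $n$ agents whose reports are closest to $\bar x_k$, with ties broken arbitrarily, and the server sets
\[
\bar x_{k+1}=\frac1n\sum_{i\in\cF_k}x^i_{k,\T}.
\]
For positive constants $C_\alpha$, $C_\beta$ and $h$, the step sizes are
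\[
\alpha_k=\frac{C_\alpha}{1+h+k},\qquad \beta_k=\frac{C_\beta}{1+h+k}.
\]

\section{Technical Assumptions and Preliminaries}
Let $\mathcal P_{k,t}$ be the history of the computation just before the samples $\Delta^i_{k,t}$ are drawn. The next two assumptions are in force throughout.

\begin{assumption}\label{as:noise}
For $i\in\cH$, the noise $\xi^i_{k,t}=\nabla q^i(x^i_{k,t};\Delta^i_{k,t})-\nabla q^i(x^i_{k,t})$ satisfies $\E[\xi^i_{k,t}\mid\mathcal P_{k,t}]=0$ and $\E[\|\xi^i_{k,t}\|^2\mid\mathcal P_{k,t}]\le\sigma^2$.
\end{assumption}

\begin{assumption}\label{as:lip}
For $i\in\cH$, the gradient $\nabla q^i$ is $L$-Lipschitz.
\end{assumption}

Dutta and Doan also take as given \cite[Eq.~(10)]{DD} that
\begin{equation}\label{eq:common}
\text{every minimizer $\xs$ of $q_{\cH}$ minimizes each $q^i$, $i\in\cH$.}
\end{equation}
Except in one case of Theorem \ref{thm:pl}, we need only the weaker property $\nabla q^i(\xs)=0$. For $f\ge1$ it follows from Definition \ref{def:red}, since the sums over $\cH$ and over $\cH\setminus\{i\}$ both have zero gradient at $\xs$. For $f=0$ the definition is vacuous, and we take the property from \eqref{eq:common}. Hence
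\begin{equation}\label{eq:grad}
\|\nabla q^i(x)\|\le L\|x-\xs\|,\qquad i\in\cH.
\end{equation}

Let $\cB_k=\cF_k\setminus\cH$ be the retained Byzantine agents and $\cD_k=\cH\setminus\cF_k$ the discarded honest agents, so that $|\cB_k|=|\cD_k|\le f$. For $i\in\cH$ and $\cD\subset\cH$, define
\[
e^i_{k,t}=y^i_{k,t}-\nabla q^i(\bar x_k),\qquad
W_k=\frac1n\sum_{i\in\cH}\|e^i_{k,0}\|^2,\qquad
b_{\cD}(x)=\frac1n\sum_{i\in\cD}\|\nabla q^i(x)\|.
\]
The first lemma is all we need to know about the filter. The second gives convergence for any potential with three pointwise properties. Both are proved in the Appendix.

\begin{lemma}\label{lem:filter}
On every sample path,
\begin{align}
\|\bar x_{k+1}-\bar x_k\|&\le\frac1n\sum_{i\in\cH}\|x^i_{k,\T}-\bar x_k\|,\label{eq:length}\\
\|\bar x_{k+1}-\bar x_k+\T\beta_k\nabla q_{\cH}(\bar x_k)\|&\le2\T\beta_k\,b_{\cD_k}(\bar x_k)+\frac{\beta_k}{n}\sum_{i\in\cH}\sum_{t=0}^{\T-1}\|e^i_{k,t}\|.\label{eq:direction}
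\end{align}
\end{lemma}

\begin{lemma}\label{lem:main}
Let $\Phi:\R^d\to[0,\infty)$ be differentiable, $\Gamma\ge1$ and $\mu\in(0,L]$. Suppose that at every iterate $x=\bar x_k$, for all $p\in\R^d$, $i\in\cH$ and $\cD\subset\cH$ with $|\cD|\le f$,
\begin{gather}
\Phi(x+p)\le\Phi(x)+\nabla\Phi(x)^Tp+(L+1)\|p\|^2,\tag{P1}\label{P1}\\
\|\nabla q^i(x)\|\le\Gamma\sqrt{\Phi(x)},\qquad\|\nabla\Phi(x)\|\le2\Gamma\sqrt{\Phi(x)},\tag{P2}\label{P2}\\
\nabla\Phi(x)^T\nabla q_{\cH}(x)-2b_{\cD}(x)\|\nabla\Phi(x)\|\ge\Big(2\mu-\frac{4L|\cD|}{n}\Big)\Phi(x).\tag{P3}\label{P3}
\end{gather}
Let $V_k=\Phi(\bar x_k)+W_k$, with $\E[V_0]<\infty$. If
\begin{equation}\label{eq:steps}
\alpha_k\le\frac1{2\T},\qquad\frac{\beta_k}{\alpha_k}\le\frac{\mu}{6^4(L+1)^2\Gamma^2},
\end{equation}
then for all $k\ge0$
\begin{equation}\label{eq:round}
\E[V_{k+1}]\le\E\Big[\Big(1-\frac{23\mu\T\beta_k}{12}+\frac{4L\T\beta_k|\cB_k|}{n}\Big)V_k\Big]+2\T\sigma^2\alpha_k^2.
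\end{equation}
If moreover
\begin{equation}\label{eq:fraction}
\frac{f}{N-f}\le\frac{\mu}{3L},\qquad C_\beta\ge\frac4{\mu\T},
\end{equation}
then for all $k\ge0$
\begin{equation}\label{eq:rate}
\E[V_{k+1}]\le\frac{h^2\,\E[V_0]}{(1+h+k)^2}+\frac{2\T\sigma^2C_\alpha^2}{1+h+k}.
\end{equation}
\end{lemma}

\begin{remark}
In \cite{DD}, $|\cB_k|$ is treated as a constant and written outside the expectation. It is random in general, so we keep it inside. Since $V_k\ge0$, any deterministic upper bound on $|\cB_k|$ can be taken outside.
\end{remark}

\section{Main Results}
It remains to check \eqref{P1}--\eqref{P3} in the two settings. In both we assume $\E[V_0]<\infty$.

\subsection{Strongly convex condition}
\begin{assumption}\label{as:sc}
For some $\mu\in(0,L]$ and all $x,y\in\R^d$, $(y-x)^T(\nabla q_{\cH}(y)-\nabla q_{\cH}(x))\ge\mu\|y-x\|^2$.
\end{assumption}

Here the Lyapunov function is $V_k=\|\bar x_k-\xs\|^2+W_k$.

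\begin{thm}\label{thm:sc}
Let Assumption \ref{as:sc} hold, and let
\begin{equation}\label{eq:steps-sc}
\alpha_k\le\frac1{2\T},\qquad\frac{\beta_k}{\alpha_k}\le\frac{\mu}{6^4(L+1)^4}.
\end{equation}
Then $V_k$ satisfies \eqref{eq:round}. Under the further condition \eqref{eq:fraction}, it satisfies \eqref{eq:rate}.
\end{thm}

\begin{remark}
This contains both parts of \cite[Theorem 1]{DD}. The hypotheses there include
\[
\alpha_k\le\frac{\mu}{8^4(L+1)^4\T},\qquad\frac{\beta_k}{\alpha_k}\le\frac{\mu}{14^4(L+1)^4\T},
\]
which imply \eqref{eq:steps-sc}. The second part adds $f/(N-f)\le\mu/(3L)$ and $C_\beta=72/(\mu\T)$, which imply \eqref{eq:fraction}. The conclusions there are \eqref{eq:round} and \eqref{eq:rate} with the coefficient $4$ raised to $17/3$, and with $2\T$ raised to $150(L+1)^3\T^2/\mu+128(L+1)^2\T^2f/n$.
\end{remark}

\begin{proof}
Apply Lemma \ref{lem:main} with $\Phi(x)=\|x-\xs\|^2$ and $\Gamma=L+1$. Expanding the square gives \eqref{P1}. Since $\|\nabla\Phi\|=2\sqrt\Phi$, inequality \eqref{eq:grad} gives \eqref{P2}, as well as $2b_{\cD}\|\nabla\Phi\|\le4L|\cD|\Phi/n$. Assumption \ref{as:sc} gives $\nabla\Phi^T\nabla q_{\cH}\ge2\mu\Phi$, and \eqref{P3} follows.
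\end{proof}

\subsection{Non-convex objectives under the P\L\ condition}
\begin{assumption}\label{as:pl}
For some $\mu\in(0,L]$, every iterate satisfies
\[
\tfrac12\|\nabla q_{\cH}(\bar x_k)\|^2\ge\mu\big(q_{\cH}(\bar x_k)-q_{\cH}(\xs)\big)\ge\tfrac{\mu^2}{2}\|\bar x_k-\xs\|^2,
\]
where the minimizer $\xs$ may depend on $\bar x_k$.
\end{assumption}

The Lyapunov function is now $V_k=q_{\cH}(\bar x_k)-q_{\cH}(\xs)+W_k$.

\begin{thm}\label{thm:pl}
Let Assumption \ref{as:pl} hold, together with \eqref{eq:common} in case $f/n>\mu/L$. Let
\begin{equation}\label{eq:steps-pl}
\alpha_k\le\frac1{2\T},\qquad\frac{\beta_k}{\alpha_k}\le\frac{\mu^2}{2\cdot6^4(L+1)^4}.
\end{equation}
Then $V_k$ satisfies \eqref{eq:round}. Under the further condition \eqref{eq:fraction}, it satisfies \eqref{eq:rate}.
\end{thm}

\begin{remark}
This contains both parts of \cite[Theorem 2]{DD}. The hypotheses there include
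\[
\alpha_k\le\frac{\mu^2}{6^4(L+1)^3\T},\qquad\frac{\beta_k}{\alpha_k}\le\frac{\mu^2}{12^4(L+1)^4\T^2},
\]
which imply \eqref{eq:steps-pl}. The second part adds $f/(N-f)\le\mu/(3L)$ and $C_\beta=12/(\mu\T)$, which imply \eqref{eq:fraction}. The first conclusion there is \eqref{eq:round} with $23/12$ lowered to $3/2$ and $2\T$ raised to $(150+112f/n)(L+1)^2\T^2$. The second is \eqref{eq:rate} with $2\T$ raised to $150\T+112\T^2f/n$.

Property \eqref{eq:common} is in force throughout \cite{DD}, but it does not follow from redundancy when the costs are non-convex. The case $f/n>\mu/L$, where we use it, is excluded by \eqref{eq:fraction} and so plays no part in the rate. An example in the Appendix shows that in this case the one-round inequality can fail without \eqref{eq:common}.
\end{remark}

\begin{proof}
Apply Lemma \ref{lem:main} with $\Phi=q_{\cH}-q_{\cH}(\xs)$ and $\Gamma=(L+1)\sqrt{2/\mu}\ge1$. Assumption \ref{as:lip} gives \eqref{P1}. At an iterate $x$, put
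\[
G=\|\nabla q_{\cH}(x)\|,\qquad s=\sqrt{2\mu\Phi(x)},\qquad b=b_{\cD}(x),\qquad\kappa=\frac{L|\cD|}{\mu n}.
\]
Assumption \ref{as:pl} says that $G\ge s\ge\mu\|x-\xs\|$. By \eqref{eq:grad}, $\|\nabla q^i(x)\|\le Ls/\mu$ for all $i\in\cH$, which gives \eqref{P2} and $b\le\kappa s$. Property \eqref{P3} reads $G^2-2bG\ge(1-2\kappa)s^2$.

If $\kappa\le1$, then $b\le s\le G$, and so $G^2-2bG\ge s^2-2bs\ge(1-2\kappa)s^2$.

If $\kappa>1$, then $f/n>\mu/L$, so \eqref{eq:common} holds. With Assumption \ref{as:lip} it gives
\[
q^i(\xs)\le q^i\big(x-\tfrac1L\nabla q^i(x)\big)\le q^i(x)-\tfrac1{2L}\|\nabla q^i(x)\|^2.
\]
By the Cauchy--Schwarz inequality, $b^2\le|\cD|n^{-2}\sum_{i\in\cH}\|\nabla q^i(x)\|^2\le2L|\cD|\Phi(x)/n=\kappa s^2$. Hence $G^2-2bG\ge-b^2\ge-\kappa s^2\ge(1-2\kappa)s^2$.
\end{proof}

\section{Conclusion}
Both convergence theorems of \cite{DD} follow from a pathwise estimate for the CE filter and one bound on how far the honest agents move in a round. The argument treats the strongly convex and P\L\ cases together and improves the constants. The algorithm is unchanged, so we refer to \cite[Section V]{DD} for simulations.

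\appendix[Proofs of Lemmas \ref{lem:filter} and \ref{lem:main}]
Fix a round $k$ and drop this index from the step sizes, the sets and the local variables. Write $a=\T\alpha$, $\gamma=\T\beta$ and $g^i=\nabla q^i(\bar x_k)$. By \eqref{eq:x},
\begin{equation}\label{eq:path}
x^i_t-\bar x_k=-\beta\sum_{l=0}^{t-1}(g^i+e^i_l),\qquad i\in\cH,\quad0\le t\le\T.
\end{equation}

\subsection*{Proof of Lemma \ref{lem:filter}}
Let $p^i=x^i_\T-\bar x_k$ for every agent $i$. No retained $p^i$ is longer than a discarded one, and $|\cB|=|\cD|$. Thus $\sum_{i\in\cB}\|p^i\|\le\sum_{i\in\cD}\|p^i\|$, which gives \eqref{eq:length}.

For honest $i$, \eqref{eq:path} gives $p^i=-\gamma g^i+r^i$ with $r^i=-\beta\sum_{t<\T}e^i_t$. Therefore
\[
n\big(\bar x_{k+1}-\bar x_k+\gamma\nabla q_{\cH}(\bar x_k)\big)=\sum_{i\in\cH\setminus\cD}r^i+\gamma\sum_{i\in\cD}g^i+\sum_{i\in\cB}p^i.
\]
The last sum has norm at most $\sum_{i\in\cD}(\gamma\|g^i\|+\|r^i\|)$, and \eqref{eq:direction} follows. \qed

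\subsection*{Proof of Lemma \ref{lem:main}}
On families $z=(z^i)_{i\in\cH}$ of random vectors we use the norm
\[
\rms{z}=\Big(\frac1n\sum_{i\in\cH}\E\|z^i\|^2\Big)^{1/2},
\]
regarding a single random vector as a constant family. By induction on $k$ we may assume $\E[V_k]<\infty$. The honest variables of round $k$ that appear inside this norm are then square integrable, by \eqref{P2} and Assumptions \ref{as:noise} and \ref{as:lip}. Put
\[
\theta=\T\sigma^2\alpha^2,\qquad u=\sqrt{\E[W_k]+\theta},\qquad v=\sqrt{\E[V_k]+\theta},\qquad\delta=3\Gamma\gamma v.
\]
From \eqref{eq:steps}, $\Gamma\ge1$ and $\mu\le L$ we have $\mu\gamma\le L\gamma\le a/4\le1/8$.

\emph{Step 1: The local steps.} Let $R=\max_{0\le t\le\T}\rms{x_t-\bar x_k}$. We show that $R\le\delta$. Define
\[
z^i_0=e^i_0,\qquad z^i_{t+1}=(1-\alpha)z^i_t+\alpha\xi^i_t.
\]
Since $z^i_t$ is $\mathcal P_{k,t}$-measurable, Assumption \ref{as:noise} gives $\rms{z_{t+1}}^2\le(1-\alpha)^2\rms{z_t}^2+\alpha^2\sigma^2$. Also $(1-\alpha)^{2\T}\le1/(1+2a)\le1-a$, because $a\le1/2$. Hence
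\begin{equation}\label{eq:z}
\rms{z_t}\le u\quad(0\le t\le\T),\qquad\rms{z_\T}^2\le(1-a)\E[W_k]+\theta.
\end{equation}
By \eqref{eq:y},
\[
e^i_{t+1}-z^i_{t+1}=(1-\alpha)(e^i_t-z^i_t)+\alpha\big(\nabla q^i(x^i_t)-\nabla q^i(\bar x_k)\big).
\]
The right side is a convex combination, so Assumption \ref{as:lip} and induction on $t$ give
\begin{equation}\label{eq:e}
\rms{e_t-z_t}\le LR,\qquad\text{and thus}\qquad\rms{e_t}\le u+LR\qquad(0\le t\le\T).
\end{equation}
Now \eqref{eq:path} yields $R\le\gamma(\rms{g}+u+LR)$. Using $L\gamma\le1/2$, \eqref{P2} and $v^2=\E[\Phi(\bar x_k)]+u^2$, we get
\[
R\le2\Gamma\gamma\big(\sqrt{\E[\Phi(\bar x_k)]}+u\big)\le2\sqrt2\,\Gamma\gamma v\le\delta.
\]
By \eqref{eq:length} and Jensen's inequality, also $\rms{\bar x_{k+1}-\bar x_k}\le R\le\delta$.

\emph{Step 2: The two parts of $V_{k+1}$.} We have $e^i_{k+1,0}=e^i_\T+\nabla q^i(\bar x_k)-\nabla q^i(\bar x_{k+1})$. By Step 1, this family is within $2L\delta$ of $z_\T$ in norm, so \eqref{eq:z} gives
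\begin{equation}\label{eq:W}
\E[W_{k+1}]\le(\rms{z_\T}+2L\delta)^2\le(1-a)\E[W_k]+\theta+4L\delta u+4L^2\delta^2.
\end{equation}
Let $\lambda=2\mu-4L|\cB|/n$. On every sample path, \eqref{eq:direction} and \eqref{P3} give
\[
\nabla\Phi(\bar x_k)^T(\bar x_{k+1}-\bar x_k)\le-\gamma\lambda\Phi(\bar x_k)+\frac\beta n\sum_{t=0}^{\T-1}\sum_{i\in\cH}\|\nabla\Phi(\bar x_k)\|\,\|e^i_t\|.
\]
By the Cauchy--Schwarz inequality, \eqref{P2} and \eqref{eq:e}, the last term has expectation at most $2\Gamma\gamma v(u+L\delta)\le\delta(u+L\delta)$. Hence, by \eqref{P1},
\begin{equation}\label{eq:Phi}
\E[\Phi(\bar x_{k+1})]\le\E[(1-\gamma\lambda)\Phi(\bar x_k)]+\delta u+(2L+1)\delta^2.
\end{equation}

\emph{Step 3: Adding the two parts.} Let $\eta=2(L+1)\delta$. The terms containing $\delta$ in \eqref{eq:W} and \eqref{eq:Phi} sum to at most $2\eta u+\eta^2$. By Young's inequality, $a\le1$ and \eqref{eq:steps},
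\[
2\eta u+\eta^2\le\frac a2u^2+\frac{3\eta^2}{a}=\frac a2u^2+108(L+1)^2\Gamma^2\,\frac\beta\alpha\,\gamma v^2\le\frac a2u^2+\frac{\mu\gamma}{12}v^2.
\]
Substituting the definitions of $u$ and $v$, we obtain
\[
\E[V_{k+1}]\le\E\Big[(1-\gamma\lambda)\Phi(\bar x_k)+\Big(1-\frac a2\Big)W_k+\frac{\mu\gamma}{12}V_k\Big]+\Big(1+\frac a2+\frac{\mu\gamma}{12}\Big)\theta.
\]
Since $a/2\ge2\mu\gamma\ge\gamma\lambda$ and the coefficient of $\theta$ is at most $2$, this proves \eqref{eq:round}.

\emph{Step 4: The rate.} Assume \eqref{eq:fraction} and let $m=1+h+k$. The factor multiplying $V_k$ in \eqref{eq:round} is at most $1-7\mu\gamma/12\le1-2/m\le(m-1)^2/m^2$. Therefore
\[
(1+h+k)^2\,\E[V_{k+1}]\le(h+k)^2\,\E[V_k]+2\T\sigma^2C_\alpha^2.
\]
Summing over the rounds $0,\dots,k$ and using $k+1\le1+h+k$ gives \eqref{eq:rate}. \qed

\subsection*{An example concerning property \eqref{eq:common}}
This example is not used in the proofs. Take $f=1$, $n=103$ and, on $\R^2$,
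\[
q^1(x)=\tfrac12(-x_1^2+x_2^2),\qquad q^i(x)=\tfrac12(x_1^2/100+x_2^2)\quad(2\le i\le103).
\]
Any $102$ or more of these costs sum to a positive definite form, so $2f$-redundancy holds, while \eqref{eq:common} fails for $q^1$. We have $q_{\cH}(x)=\frac12(\mu x_1^2+x_2^2)$ with $\mu=1/5150$, so Assumptions \ref{as:lip} and \ref{as:pl} hold with $L=1$. Use exact gradients, so that Assumption \ref{as:noise} holds for every $\sigma>0$.

Start from $\bar x_0=(206,1)$ and $y^i_{0,0}=\nabla q^i(\bar x_0)$. Then $V_0=4.62$ and $\nabla q_{\cH}(\bar x_0)=(0.04,1)$. Fix an admissible $\alpha_0$, let $\gamma=\T\beta_0$ be small, and let the Byzantine agent report $\bar x_0+\gamma(0,206)$. Each honest displacement is $-\gamma\nabla q^i(\bar x_0)+\mathcal O(\gamma^2)$, so the filter discards agent $1$ and
\[
\bar x_1=\bar x_0+\gamma\,(-2.04,\ 104/103)+\mathcal O(\gamma^2).
\]
Thus $V_1\ge V_0+0.9\gamma$ for small $\gamma$. Letting $\sigma\to0$ in \eqref{eq:round}, or in its counterpart \cite[Eq.~(26)]{DD}, would instead give $V_1\le(1+4\gamma/103)V_0<V_0+0.2\gamma$.

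\end{document}
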